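# A sharp circulation threshold for regularized nonconvex mixed variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a regularized mixed variational inequality can be solved when its operator $F$ is prescribed and its mixed term $b$ is smooth and weakly lower semicontinuous, but not convex. Let $F$ be bounded and continuous on a bounded closed convex set $B$ with nonempty interior in a real Hilbert space. Let $c$ be the supremum of the circulation of $F$ per unit length over closed polygons in $B$. We show that the infimum of the residual is at most $c$ on every uniformly prox-regular subset of $B$, and that in infinite dimension its worst-case value is exactly $c$. Consequently, in infinite dimension, a Lipschitz monotone operator gives a solvable problem for every such $b$ and every ball if and only if it is a gradient. Further, for $n$-dimensional sections of the problem with Lipschitz $F$, a two-step projection algorithm reaches any residual above $c$ in a number of steps independent of $n$. Any fixed positive residual below $c$ requires exponentially many queries to $b$ in the worst case, even with randomization.

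## 1. Introduction

Since the work of Stampacchia [20], existence theory for variational inequalities has relied on two principles. The monotonicity method [6, 11] allows operators that are not gradients, but in its basic form it requires a convex constraint set and a convex mixed term. The direct method allows weakly closed sets and weakly lower semicontinuous mixed terms, but it requires the operator to be a gradient.

In recent decades, uniformly prox-regular sets [19] have been used to obtain both kinds of generality at once. Bounkhel *et al.* [5], Noor [17] and Pang *et al.* [18] proposed iterative methods over such sets. Kazmi *et al.* [14] introduced a regularized problem with a differentiable mixed term, not assumed convex, and a two-step algorithm for it. Their convergence theorem is finite dimensional, and it presupposes a solution and a pseudomonotonicity condition. Ansari and Balooee [1, 2] later revised several algorithms and results in this area.

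Motivated by this work, we ask what can be guaranteed from the operator alone. For which operators can the two principles be combined? For the remaining operators, how closely can one approach a solution? Both questions are answered by one number $c=c(F,B)$, the uniform distance from $F$ to the gradients on a bounded convex body $B$.

* For bounded continuous $F$, residuals arbitrarily close to $c$ can always be achieved. For Lipschitz $F$, a two-step projection algorithm finds them (Theorem 3.1).
* In infinite dimension no smaller residual can be guaranteed (Theorem 3.2).
* Among Lipschitz monotone operators in infinite dimension, only gradients give solvable problems for all smooth weakly lower semicontinuous mixed terms. The same holds for linear mixed terms over contractible, weakly compact, prox-regular sets (Theorem 3.3).
* In dimension $n$ the same number separates dimension-free from exponential query complexity (Theorem 3.4).

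The closest earlier results are those of Lin and Sternfeld [15], on Lipschitz maps without approximate fixed points, and of Hirsch *et al.* [12] and Babichenko [3], on the query complexity of fixed points. There the adversary chooses the whole vector field. Here the nonconservative part is arbitrary and fixed in advance, the adversary chooses only a weakly lower semicontinuous potential, and the threshold is exact. The conclusions apply even to the identity plus an arbitrarily small nonzero skew operator of rank two.

Several tools are borrowed. A tube carrying the field forward in its core and backward in its outer part comes from [12]. The use of a rapidly traversed loop goes back to Nash [16], and our probabilistic argument follows the zero-chain method [8]. Lemma 2.1 is an elementary form of the duality for Mañé's critical value [9]. Closed curves as obstructions to integrability appear in Ville's axiom [13], and the descent argument of Theorem 3.1 resembles that for near-potential games [7].

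## 2. Preliminaries

Let $H$ be a real Hilbert space and let $B\subset H$ be bounded, closed and convex, with nonempty interior. Let $F:B\to H$ be bounded and continuous, and put $F_0=\sup_B\|F\|$.

**Definition 2.1.** For a nonempty closed set $K$ and $u\in K$, the *proximal normal cone* $N_K(u)$ consists of those $\xi$ for which $\langle\xi,v-u\rangle\le C\|v-u\|^2$ for some $C$ and all $v\in K$. The set $K$ is *$r$-prox-regular*, $0<r\le\infty$, if one can always take $C=\|\xi\|/(2r)$.

If $K$ is $r$-prox-regular, every $w$ with $\operatorname{dist}(w,K)<r$ has a unique nearest point $P_Kw$ [19, Theorem 4.1], and $w-P_Kw\in N_K(P_Kw)$.

**Definition 2.2.** A function $b:H\to\mathbb R$ is *admissible* if it is sequentially weakly lower semicontinuous and has a Lipschitz gradient.

We consider the following regularized mixed variational inequality problem. Find $u\in K$ such that, for some $\kappa\ge0$,

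$$\langle F(u),v-u\rangle+b(v)-b(u)+\kappa\|v-u\|^2\ge0,\qquad\forall v\in K.\tag{2.1}$$

Put $G=F+\nabla b$. For prox-regular $K$ the cone $N_K(u)$ is closed, so (2.1) is equivalent to the vanishing of the *residual*

$$R(u)=\operatorname{dist}\big(0,\;G(u)+N_K(u)\big).$$

**Some special cases of (2.1):**

I. If $K$ and $b$ are convex, (2.1) is the classical mixed variational inequality.

II. If $b$ is linear, it is the nonconvex variational inequality of [5].

III. With $\kappa=1/(2r)$, it is problem (2.4) of [14] for a single-valued operator and the skew-symmetric bifunction $(v,u)\mapsto b(v)$. We leave $\kappa$ free. Thus our nonexistence results hold for every $\kappa$, and our existence statements hold for some $\kappa$.

**Definition 2.3.** The *circulation constant* of $F$ on $B$ is

$$c(F,B)=\sup_\Gamma\frac1{\operatorname{length}(\Gamma)}\oint_\Gamma\langle F(u),du\rangle,$$

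where $\Gamma$ ranges over the oriented closed polygons of positive length in $B$.

Clearly $0\le c(F,B)\le F_0$.

**Lemma 2.1.** *The number $c(F,B)$ is the least $c$ for which there is $g:B\to\mathbb R$ with*

$$\Big|g(v)-g(u)-\int_{[u,v]}\langle F(w),dw\rangle\Big|\le c\|v-u\|,\qquad\forall u,v\in B.\tag{2.2}$$

*In particular, $c(F,B)=0$ if and only if $F$ is a gradient on $B$.*

*Proof.* Summing (2.2) around a polygon gives $c(F,B)\le c$. Conversely, take $c=c(F,B)$ and fix $o\in B$. Let $g(v)$ be the infimum of $\int\langle F,dw\rangle+c\cdot\text{length}$ over polygonal paths in $B$ from $o$ to $v$. This expression is nonnegative on closed polygons, so closing a path with $[v,o]$ shows that $g$ is finite. Appending the segment $[u,v]$, and then exchanging $u$ and $v$, gives (2.2). ∎

**Remark 2.1.** Let $F$ be bounded and linear, with skew part $S$, and let $B$ be the unit ball. Then $c(F,B)=\|S\|$. Indeed, the symmetric part has no circulation, which gives the upper bound. If $\|v\|=1$ and $Sv\ne0$, the unit circle in the plane of $v$ and $Sv$ has circulation $\|Sv\|$ per unit length, and it can be approximated by polygons.

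We next prepare a curve. Call a sequence of unit vectors $(e_j)_{j\ge0}$ a *chain* if

* $e_0$ is orthogonal to all the others;
* $e_i\perp e_j$ whenever $0<|i-j|<6$;
* $|\langle e_i,e_j\rangle|\le1/10$ whenever $i\ne j$.

Fix $\delta>0$. Let $p:\mathbb R\to H$ be affine between consecutive integers, with

$$p(j)=\delta je_0\quad(j\le1),\qquad p(j+1)=\delta(e_0+e_j)\quad(j\ge1).$$

Let $\gamma$ be the convolution of $p$ with a fixed even, nonnegative, smooth mollifier supported in $[-\frac14,\frac14]$. Let $\Pi_t$ be the orthogonal projection onto $\gamma'(t)^\perp$, and put $d(y)=\operatorname{dist}(y,\gamma(\mathbb R))$.

**Lemma 2.2.** *The following hold, with constants independent of the chain.*

(a) *$\gamma(t)=\delta te_0$ for $t\le\frac34$, and $\|\gamma(t)\|\le\sqrt2\,\delta$ for $t\ge-1$. Moreover, $\langle\gamma,\gamma'\rangle$ is bounded below by a positive constant on $[\frac34,\frac74]$, and $\|\Pi_t\gamma(t)\|\ge\delta$ for $t\ge\frac54$.*

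(b) *$\gamma(t)$ and $\gamma'(t)$ involve only $e_0$ and the $e_j$ with $j<t+\frac14$. If $t\ge\frac94$, then $\langle\gamma(t),e_j\rangle\ge\delta/3$ for some $j>t-\frac94$.*

(c) *There is $a_0>0$ such that every $y$ with $d(y)<a_0$ has a unique nearest point $\gamma(t(y))$. On this set $t(\cdot)$ is smooth with bounded derivatives, and $\eta=y-\gamma(t)$ is orthogonal to $\gamma'(t)$. Moreover,*

$$Dt(y)\zeta=0\ \text{ for }\zeta\perp\gamma'(t),\qquad Dt(y)\gamma'(t)\in[\tfrac12,2].$$

*Proof.* The first two assertions of (a) are immediate. On $[\frac34,\frac74]$ we have $\gamma=\delta(\alpha_0e_0+\alpha_1e_1)$, where $\alpha_0>0$, $\alpha_1\ge0$, $\alpha_i'\ge0$ and $\alpha_0'+\alpha_1'=1$. Also $\alpha_1>0$ whenever $\alpha_0'=0$. Hence $\langle\gamma,\gamma'\rangle>0$ there. For $t\ge\frac54$ we have $\langle\gamma,e_0\rangle=\delta$ and $\gamma'\perp e_0$, which completes (a).

The point $\gamma(t)$ is a convex combination of the vertices $p(i)$ with $|i-t|<\frac54$. There are at most three of these, and (b) follows.

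For (c), we first show that

$$\|\gamma(t)-\gamma(s)\|\ge k_0\min\{1,|t-s|\}\tag{2.3}$$

with $k_0>0$. If $|t-s|\le3$, only $e_0$ and at most six consecutive $e_j$ occur, so we may suppose the chain orthonormal. Then

$$\langle\gamma(t),e_0\rangle+\sum_{j\ge1}j\langle\gamma(t),e_j\rangle=\delta t,$$

so $\gamma$ is injective and $\gamma'\ne0$. The curve is straight for $t\le\frac34$, and for $t\ge\frac94$ the shift $t\mapsto t+1$ acts isometrically. Compactness therefore gives (2.3) in this case.

Now let $t-s>3$. If $t\ge\frac94$, take $j$ from (b). Then $\langle\gamma(s),e_j\rangle\le\delta/10$, so the distance is at least $\delta/5$. If $t<\frac94$, the $e_0$-coordinates differ by at least $\delta$. This proves (2.3).

All derivatives of $\gamma$ are bounded. For small $a_0$, (2.3) confines the parameters with $\|y-\gamma(t)\|<a_0$ to a short interval on which $\|y-\gamma(t)\|^2$ is uniformly convex. The implicit function theorem gives

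$$Dt(y)\zeta=\frac{\langle\gamma',\zeta\rangle}{\|\gamma'\|^2-\langle\eta,\gamma''\rangle},$$

and (c) follows. ∎

## 3. Main results

We begin with the accuracy that can always be reached.

**Iterative Algorithm 3.1.** For $u_0\in K$ and step sizes $\beta,\rho>0$, compute

$$w_n=P_K\big(u_n-\beta G(u_n)\big),\qquad u_{n+1}=P_K\big(w_n-\rho G(w_n)\big).$$

**Theorem 3.1.** *Let $K\subset B$ be $r$-prox-regular and let $b$ be admissible. Put $c=c(F,B)$ and $G_0=\sup_B\|G\|$. Then $\inf_KR\le c$.*

*Suppose also that $G$ is $L$-Lipschitz on $B$, with $L>0$. Let $\varepsilon>0$, put*

$$L'=L+\frac{G_0}r,\qquad h=\frac{\varepsilon}{4L'(c+\varepsilon)},$$

*and take $\beta,\rho\in[h/2,h]$. Then Iterative Algorithm 3.1 produces a point with $R\le c+\varepsilon$ within*

$$1+20L'(G_0+c)\operatorname{diam}(B)\,\varepsilon^{-2}$$

*projections.*

*Proof.* Put $\Phi=g+b$, with $g$ from Lemma 2.1. This function is $(G_0+c)$-Lipschitz on $B$. For $u\in K$ and $0<\tau G_0<r$, let

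$$v=P_K(u-\tau G(u)),\qquad\Delta=v-u,\qquad q=\|\Delta\|/\tau.$$

(If $G_0=0$ there is nothing to prove.) The vector $-\Delta-\tau G(u)$ belongs to $N_K(v)$ and has norm at most $\tau G_0$. Hence $q\le2G_0$, and

$$\langle G(u),\Delta\rangle\le-\Big(1-\frac{\tau G_0}{2r}\Big)\tau q^2,\qquad R(v)\le q+\|G(v)-G(u)\|.\tag{3.1}$$

By (2.2),

$$\Phi(v)-\Phi(u)\le\int_0^1\langle G(u+s\Delta),\Delta\rangle\,ds+c\|\Delta\|.\tag{3.2}$$

Ekeland's principle [10] gives $u\in K$ with $\Phi(u)\le\Phi(v)+\varepsilon\|v-u\|$ for all $v\in K$. Letting $\tau\to0$ in (3.1) and (3.2), we obtain $q\le c+\varepsilon+o(1)$, and hence $R(v)\le c+\varepsilon+o(1)$. This proves the first assertion.

In the Lipschitz case, with $\tau\in[h/2,h]$, the same inequalities give

$$\Phi(v)-\Phi(u)\le-\tau q\big[(1-hL'/2)q-c\big],\qquad R(v)\le(1+hL')q.$$

Suppose $R(v)>c+\varepsilon$. Then the bracket is at least $(1-\frac32hL')(c+\varepsilon)-c\ge\varepsilon/2$, and $\tau q\ge\varepsilon/(10L')$. So $\Phi$ decreases by at least $\varepsilon^2/(20L')$. Its oscillation is at most $(G_0+c)\operatorname{diam}B$, and the bound follows. ∎

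In finite dimension the problem with $K=B$ always has a solution [11]. In infinite dimension, however, Theorem 3.1 cannot be improved for any operator.

**Theorem 3.2.** *Let $H$ be infinite dimensional and let $0<\theta<c(F,B)$. There is an admissible $C^\infty$ function $b$, bounded below, such that for $K=B$*

$$R(u)>\theta,\qquad\forall u\in B.$$

*Consequently, with $K=B$ and the supremum taken over admissible functions,*

$$\sup_b\,\inf_{u\in B}R(u)=c(F,B).\tag{3.3}$$

*If $F$ is also defined and monotone on all of $H$, then $\|F(u)+\nabla b(u)\|>\theta$ for every $u\in H$.*

*Proof.* The idea is to cut a groove along the curve $\gamma$ and to tie a finite dimensional variable to it. Motion along the groove carries this variable rapidly around a loop on which $F$ does work. The loop is traversed in one sense in the core of the groove, and in the other sense near its rim.

*Step 1: the loop.* Choose a closed polygon whose circulation per unit length exceeds $\theta$. After a small perturbation it lies in $\operatorname{int}B$. Parametrize it by arc length and mollify. We obtain a smooth periodic curve $\sigma$ in $\operatorname{int}B$, with $\|\sigma'\|\le1$, such that $\langle F(\sigma),\sigma'\rangle$ has mean greater than $\theta$.

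Translate so that $\sigma(0)=0$. Let $E$ be the finite dimensional span of $\sigma$, and put $Y=E^\perp$. We write $u=x+y$ with $x\in E$ and $y\in Y$.

Fix $\theta_1>\theta$ below this mean. Approximate the mean-zero part of $-\langle F(\sigma),\sigma'\rangle$ uniformly by a smooth mean-zero function, and integrate. This gives a smooth periodic $\psi$ with $\psi(0)=0$ and $\langle F(\sigma),\sigma'\rangle+\psi'>\theta_1$. By compactness there is $\delta>0$ such that, whenever $\|v\|\le3\delta$, $0\le\lambda\le1$ and $s\in\mathbb R$,

$$\lambda\sigma(s)+v\in\operatorname{int}B,\qquad\langle F(\sigma(s)+v),\sigma'(s)\rangle+\psi'(s)\ge\theta_1.\tag{3.4}$$

*Step 2: the function $b$.* Take any chain in $Y$, and the curve $\gamma$ of Lemma 2.2 with this $\delta$. Fix $0<a\le2^{-10}\delta$ with $6a<a_0$. Let

$$T=\{y\in Y:d(y)<5a\}.$$

Choose smooth functions as follows.

* $0\le k\le2\delta/a$, with $k=2\delta/a$ on $[0,3a]$ and $k=0$ on $[4a,\infty)$. Put $W(d)=-\int_d^\infty sk(s)\,ds$. Then $W$ is nondecreasing and $-16\delta a\le W\le0$.
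* $0\le\chi_1,\chi_2\le1$. Here $\chi_1=1$ on $[0,a]$ and $\chi_1=0$ on $[2a,\infty)$, while $\chi_2=1$ on $[3a,4a]$ and $\chi_2=0$ outside $(2a,5a)$.
* $f_1=0$ on $(-\infty,-1]$, $f_1'\le0$, and $f_1'=-1$ on $[-\frac12,\infty)$.
* $f_2=0$ on $(-\infty,\frac54]$, $f_2'\ge0$, and $f_2'=1$ on $[\frac74,\infty)$.

For $y\in T$, with $d=d(y)$ and $t=t(y)$, set

$$z(y)=\sum_{i=1}^2\chi_i(d)\,\sigma(\omega f_i(t)),\qquad\Psi(y)=\sum_{i=1}^2\chi_i(d)\,\psi(\omega f_i(t)).$$

Set $z=0$ and $\Psi=0$ outside $T$. Define

$$b(x+y)=M\Big(\tfrac12\|y\|^2+W(d(y))\Big)+A\sqrt{1+\|x-z(y)\|^2}+\Psi(y).\tag{3.5}$$

We first fix $A\ge1$ with $A\delta/\sqrt{1+\delta^2}>F_0+\theta$. Then we take $M$ large, and finally $\omega$ large. Below, $C$ denotes constants independent of $A$, $M$, $\omega$ and the chain.

The function $b$ is smooth and bounded below. Its Hessian on $H$ and its gradient on $B$ are bounded independently of the chain. On $T$, the gradient of the expression multiplying $M$ is $\gamma(t)+(1+k(d))\eta$.

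*Step 3: the residual.* Fix $u=x+y\in B$. Let $H_u$ be the span of $u$, $E$ and, when $y\in T$, the vectors $\gamma(t)$ and $\gamma'(t)$. We show that the following is impossible:

$$\langle G(u),v-u\rangle\ge-\theta\|v-u\|,\qquad\forall v\in B\cap H_u.\tag{3.6}$$

Since $R(u)\le\theta$ implies (3.6), this will prove that $R(u)>\theta$.

Suppose first that $y\notin T$, or that $y\in T$ and $t\le-1$. Then $\|y\|\ge5a$, and $z$, $\Psi$ and their derivatives vanish at $y$. In the second case $\langle\eta,y\rangle=\|\eta\|^2\ge0$. In both cases, therefore,

$$\langle\nabla b(u),u\rangle\ge M\|y\|^2+A(\|x\|-1).$$

Taking $v=0$ in (3.6) gives $M\|y\|^2\le A+(F_0+\theta)\|y\|$. This is false for large $M$.

Hence $y\in T$ and $t>-1$, so $\|y\|\le2\delta$. By (3.4), $v=z(y)+y$ belongs to $B$. With this $v$, (3.6) gives

$$\frac{A\|x-z\|}{\sqrt{1+\|x-z\|^2}}\le F_0+\theta,$$

so $\|x-z\|\le\delta$. Thus $\|u-z\|\le3\delta$ and $u\in\operatorname{int}B$. It follows that $|\langle G(u),\xi\rangle|\le\theta\|\xi\|$ for all $\xi\in H_u$.

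Apply this to $\xi=\zeta+Dz(y)\zeta$, where $\zeta\in Y\cap H_u$. The square root in (3.5) has zero derivative in this direction. Therefore

$$\big|M\langle\gamma+(1+k)\eta,\zeta\rangle+\langle F(u),Dz\,\zeta\rangle+D\Psi\,\zeta\big|\le\theta\|Dz\,\zeta\|+C\|\zeta\|.\tag{3.7}$$

We make two choices of $\zeta$.

First take $\zeta=\Pi_t\gamma+(1+k)\eta$. Then $Dt\,\zeta=0$, so only the cutoffs are differentiated, and $\|Dz\,\zeta\|+|D\Psi\,\zeta|\le C\|\zeta\|$. Hence

$$\|\Pi_t\gamma+(1+k)\eta\|\le C/M.\tag{3.8}$$

Next take $\zeta=\gamma'(t)$, along which the cutoffs have zero derivative. Put $\mu=Dt\,\gamma'\in[\frac12,2]$. If $\chi_i(d)=1$, then (3.7) and (3.4) give

$$\big|M\langle\gamma,\gamma'\rangle+\mu\omega f_i'(t)Q\big|\le\theta\mu\omega|f_i'(t)|+C,\tag{3.9}$$

where

$$Q=\langle F(u),\sigma'(\omega f_i(t))\rangle+\psi'(\omega f_i(t))\ge\theta_1.$$

Inequality (3.9) has two consequences when $\chi_i(d)=1$.

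(α) We cannot have $|f_i'(t)|=1$. Otherwise $(\theta_1-\theta)\omega/2\le C(M+1)$, which is false for large $\omega$.

(β) If $f_i'(t)\langle\gamma,\gamma'\rangle\ge0$, then $|\langle\gamma,\gamma'\rangle|\le C/M$.

The following five cases exhaust all possibilities.

1. Let $d\le a$, so that $\chi_1=1$. By (α), $-1<t<-\frac12$. Then $f_1'\le0$ and $\langle\gamma,\gamma'\rangle\le-\delta^2/2$, contrary to (β).

2. Let $a<d<3a$. The left side of (3.8) is at least $(2-\sqrt2)\delta$, a contradiction.

3. Let $3a\le d<5a$ and $t\le\frac54$. Here $Dz\,\gamma'=0$ and $D\Psi\,\gamma'=0$, so (3.7) gives $|\langle\gamma,\gamma'\rangle|\le C/M$. By Lemma 2.2(a), $t\le\frac34$, and so $\Pi_t\gamma=0$. Now (3.8) gives $3a\le C/M$, a contradiction.

4. Let $4a<d<5a$ and $t>\frac54$. Here $k=0$, and the left side of (3.8) is at least $\delta-5a$, a contradiction.

5. Let $3a\le d\le4a$ and $t>\frac54$, so that $\chi_2=1$. By (α), $t<\frac74$. Since $f_2'\ge0$, (β) contradicts Lemma 2.2(a).

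Thus (3.6) is impossible.

If $F$ is monotone on $H$, the same argument applies to every $u\in H$. Indeed, before proving $u\in\operatorname{int}B$ we used $F$ only through $\langle F(u),u-v\rangle\ge-F_0\|u-v\|$ for two points $v\in B$. This inequality follows from monotonicity.

*Step 4: weak lower semicontinuity.* We now take the chain orthonormal. Let $x_n+y_n\rightharpoonup x+y$, so that $x_n\to x$. Pass to a subsequence along which $b(x_n+y_n)$ tends to its lower limit and $\|y_n-y\|\to\tau$. In the limit, the term $\frac M2\|y_n\|^2$ exceeds $\frac M2\|y\|^2$ by $M\tau^2/2$. It suffices to show that the other terms lose no more than this.

Suppose that, along a subsequence, $y_n\in T$ and $t(y_n)\to+\infty$. By Lemma 2.2(b), $\langle y_n,e_{j_n}\rangle\ge\delta/4$ with $j_n\to\infty$. Hence $\tau\ge\delta/4$, and the gain is at least $M\delta^2/32$. The loss is at most

$$16M\delta a+CA\le M\delta^2/64+CA,$$

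which is smaller for large $M$.

Otherwise there is $t_*$ such that each of the points $y$, $y_n$ either lies outside $T$ or has parameter at most $t_*$. At these points we may replace $d$ in the formulas by the distance $d_*$ to the arc $\gamma((-\infty,t_*])$. This arc lies in a finite dimensional subspace, and the projections of $y_n$ onto that subspace converge strongly. Hence

$$d_*(y_n)^2\to d_*(y)^2+\tau^2.$$

If $y\notin T$, then $W$, $z$ and $\Psi$ at $y_n$ tend to zero, and there is no loss.

If $y\in T$, its nearest point on the arc is unique. Nearest points on the arc depend only on the finite dimensional projection, so those of $y_n$ converge to that of $y$. In the limit, therefore, only $d^2$ changes, and it increases by $\tau^2$. The function $W$ is nondecreasing, and the $\chi_i$ are Lipschitz functions of $d^2$. So the loss is at most $CA\tau^2\le M\tau^2/2$ for large $M$.

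Thus $b$ is admissible. Formula (3.3) now follows from Theorem 3.1. This completes the proof. ∎

We can now describe the monotone operators for which a nonconvex existence theorem holds.

**Theorem 3.3.** *Let $H$ be infinite dimensional, let $F:H\to H$ be Lipschitz and monotone, and fix $0<r<\infty$. The following are equivalent.*

(i) *$F$ is a gradient.*

(ii) *Problem (2.1) is solvable for every admissible $b$ and every nonempty weakly compact $K$.*

(iii) *It is solvable for every admissible $b$ and every closed ball $K$.*

(iv) *It is solvable for every continuous linear $b$ and every contractible, weakly compact, $r$-prox-regular $K$.*

*If $F$ is strongly monotone, these are also equivalent to:*

(v) *$F+\nabla b$ has a zero for every admissible $b$ that is bounded below.*

*Proof.* Suppose $F=\nabla g$, with Lipschitz constant $L$. Then $g$ is convex and continuous, so $g+b$ attains its minimum on $K$ at some $u$. The inequality

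$$g(v)\le g(u)+\langle F(u),v-u\rangle+\tfrac L2\|v-u\|^2$$

gives (2.1). Thus (i) implies (ii), and (ii) implies (iii) and (iv). In the setting of (v), $g+b$ is coercive and has a global minimizer.

Suppose $F$ is not a gradient. Then some closed polygon has positive circulation. Theorem 3.2, applied to a ball containing this polygon, shows that (iii) and (v) fail.

It remains to disprove (iv). Choose a unit vector $e$ orthogonal to the vertices of the polygon, and put $H'=e^\perp$. Let $F'$ be the $H'$-component of $F|_{H'}$, and let $B'$ be a closed ball of $H'$ containing the polygon. Theorem 3.2 gives $\theta>0$ and an admissible $b_0$ on $H'$ such that

$$\operatorname{dist}\big(0,F'(x)+\nabla b_0(x)+N_{B'}(x)\big)>\theta,\qquad\forall x\in B'.\tag{3.10}$$

For large $\lambda$, put

$$K=\{x+se:\ x\in B',\ b_0(x)/\lambda\le s\le1\}.$$

This set is weakly compact, because $b_0$ is weakly lower semicontinuous. It is the image of the convex set $D=B'\times[0,1]$ under

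$$\Theta(x,s)=x+\big(s+(1-s)b_0(x)/\lambda\big)e.$$

On $D$, both $\|D\Theta-I\|$ and the Lipschitz constant of $D\Theta$ are $O(1/\lambda)$. So $\Theta$ is bi-Lipschitz and $K$ is contractible.

If $\xi\in N_K(\Theta(w))$, differentiation along segments of $D$ gives $D\Theta(w)^*\xi\in N_D(w)$. Taylor's formula then gives

$$\langle\xi,\Theta(w')-\Theta(w)\rangle\le O(1/\lambda)\,\|\xi\|\,\|\Theta(w')-\Theta(w)\|^2,\qquad\forall w'\in D.$$

Hence $K$ is $r$-prox-regular for large $\lambda$.

Take $b(v)=\lambda\langle e,v\rangle$, and suppose that $u=\Theta(x,s)$ solves (2.1). Then

$$-D\Theta(x,s)^*\big(F(u)+\lambda e\big)\in N_D(x,s).$$

The last component of this vector is negative for large $\lambda$, which forces $s=0$. Since $u=x+O(1/\lambda)$, the $H'$-component yields

$$F'(x)+\nabla b_0(x)+O(1/\lambda)\in-N_{B'}(x).$$

This contradicts (3.10) for large $\lambda$. ∎

Finally, we turn to finite dimension, where solutions exist but may be hard to find. Let $H$ be separable and infinite dimensional. Let $H_1\subset H_2\subset\cdots$ have dense union, with $\dim H_n=n$, and let $P_n$ be the orthogonal projection onto $H_n$.

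The *$n$-th section* of the problem has space $H_n$, constraint set $B\cap H_n$ and operator $P_nF$. Its residual is computed in $H_n$. An algorithm knows $F$ and $B$. A query at a point of $H_n$ returns the germ of $b$ there, and hence all its derivatives.

**Theorem 3.4.** *Put $c=c(F,B)$.*

(a) *Let $F$ be Lipschitz and $\theta>c$. Suppose that $\nabla b$ is $L_0$-Lipschitz and bounded by $L_0$ on $B\cap H_n$. For all large $n$, Iterative Algorithm 3.1 reaches residual at most $\theta$ in the $n$-th section within $O(1+(\theta-c)^{-2})$ steps. The implied constant depends only on $F$, $B$ and $L_0$.*

(b) *Let $0<\theta<c$. There are $L_0,\alpha>0$ with the following property for all large $n$. For every randomized algorithm making at most $e^{\alpha n}$ queries, there is a smooth $b$ satisfying the bounds in* (a) *for which the output has residual greater than $\theta$ with probability greater than $1/2$.*

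*Proof.* For large $n$, the set $B\cap H_n$ has nonempty interior in $H_n$, and $c(P_nF,B\cap H_n)\le c$. So (a) follows from Theorem 3.1, whose proof works with any upper bound for the circulation constant.

For (b), choose the polygon in Step 1 with vertices in $\bigcup_nH_n$. Then $E\subset H_n$ for large $n$. In $Y\cap H_n$, fix a unit vector $e_0$ and six mutually orthogonal subspaces $Y_0,\dots,Y_5$ orthogonal to $e_0$, each of dimension

$$m=\lfloor(n-\dim E-1)/6\rfloor.$$

Put $J=\lfloor e^{m/500}\rfloor$. For $1\le j\le J$, choose $e_j$ independently and uniformly on the unit sphere of $Y_{j\bmod6}$. For $j>J$, take fixed orthonormal vectors in $H_n^\perp$.

The spherical cap estimate [4, Lemma 2.2] gives, for every fixed $v$ with $\|v\|\le1$,

$$\Pr\{|\langle v,e_j\rangle|>1/10\}\le2e^{-m/200}.\tag{3.11}$$

Thus $(e_j)$ is a chain with probability at least $1-2J^2e^{-m/200}$. In that event, let $b$ be the restriction of (3.5) to $H_n$. It satisfies the stated bounds with $L_0$ independent of $n$.

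Say that $u=x+y$ has *level at most $l$* if either $\|y\|>2\delta$, or $\langle y,e_j\rangle<\delta/4$ for all $j>l$. We need two facts.

First, no point of level at most $J-2$ has residual at most $\theta$. Indeed, if $y\notin T$, or if $t(y)\le J+\frac34$, then $H_u\subset H_n$ by Lemma 2.2(b), and Step 3 applies within $H_n$. In the remaining case $\|y\|\le2\delta$, and Lemma 2.2(b) gives $\langle y,e_j\rangle\ge\delta/4$ for some $j\ge J-1$.

Second, at a point of level at most $l$, the germ of $b$ can be computed from $e_0,\dots,e_{l+3}$. Indeed, by Lemma 2.2(b), every $\gamma(t)$ within distance $6a$ of $y$ has $t<l+\frac94$. Near $u$, formula (3.5) therefore uses only this part of the curve.

Consider an algorithm making $q$ queries, where $3q\le J-2$, and regard its output as query number $q+1$. In a simulated run, answer query $i$ as if it had level at most $3(i-1)$, using only $e_0,\dots,e_{3i}$. Give a fixed default answer if this computation is undefined.

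In the simulated run, query $i$ is independent of all $e_j$ with $j>3(i-1)$. Apply (3.11) to $y/(2\delta)$ and take a union bound. With probability at least $1-4J^2e^{-m/200}$, the vectors form a chain and every query $i\le q+1$ has level at most $3(i-1)$. This probability exceeds $3/4$ for large $n$.

On this event the true and simulated runs coincide, by induction and the second fact. The output has level at most $J-2$, so its residual exceeds $\theta$ by the first fact. Averaging over chains gives one $b$ for which the algorithm fails with probability greater than $1/2$. Since $J$ grows exponentially with $n$, this completes the proof. ∎

**Remark 3.1.** (1) Let $F=I+S$, where $S\ne0$ is skew of rank two, and let $B$ be the unit ball. This operator is strongly monotone. It is also partially relaxed strongly monotone in the sense of [14], since

$$\langle Fu-Fv,w-v\rangle\ge-\tfrac14\|F\|^2\|w-u\|^2.$$

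By Remark 2.1, the threshold in Theorems 3.2 and 3.4 is exactly $\|S\|$. Thus a nonconservative force confined to one plane, however weak, is enough for nonexistence in infinite dimension and for exponential complexity in finite dimension.

(2) The smoothness constants of the functions $b$ constructed here depend on $F$, $B$ and $\theta$, and we claim no uniform bound as $\theta\uparrow c$. We do not determine the query complexity at $\theta=c$.

## References

[1] Q. H. Ansari and J. Balooee, *Predictor-corrector methods for general regularized nonconvex variational inequalities*, J. Optim. Theory Appl. **159** (2013), 473–488.

[2] Q. H. Ansari and J. Balooee, *Auxiliary principle technique for solving regularized nonconvex set-valued mixed variational inequalities*, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **113** (2019), 1101–1119.

[3] Y. Babichenko, *Query complexity of approximate Nash equilibria*, J. ACM **63** (2016), Art. 36.

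[4] K. Ball, *An elementary introduction to modern convex geometry*, in: Flavors of Geometry, Cambridge University Press, 1997, 1–58.

[5] M. Bounkhel, L. Tadj, and A. Hamdi, *Iterative schemes to solve nonconvex variational problems*, J. Inequal. Pure Appl. Math. **4** (2003), Art. 14.

[6] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier **18** (1968), 115–175.

[7] O. Candogan, A. Ozdaglar, and P. A. Parrilo, *Dynamics in near-potential games*, Games Econom. Behav. **82** (2013), 66–90.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[9] G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain, *Lagrangian graphs, minimizing measures and Mañé's critical values*, Geom. Funct. Anal. **8** (1998), 788–809.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

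[11] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

[12] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[13] L. Hurwicz and M. K. Richter, *Ville axioms and consumer theory*, Econometrica **47** (1979), 603–619.

[14] K. R. Kazmi, F. A. Khan, and M. Shahza, *Two step algorithm for solving regularized generalized mixed variational inequality problem*, Bull. Korean Math. Soc. **47** (2010), 675–685.

[15] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[16] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60** (1954), 383–396.

[17] M. A. Noor, *Regularized mixed quasi equilibrium problems*, J. Appl. Math. Comput. **23** (2007), 183–191.

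[18] L.-P. Pang, J. Shen, and H.-S. Song, *A modified predictor-corrector algorithm for solving nonconvex generalized variational inequality*, Comput. Math. Appl. **54** (2007), 319–325.

[19] R. A. Poliquin, R. T. Rockafellar, and L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc. **352** (2000), 5231–5249.

[20] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris **258** (1964), 4413–4416.
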